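# SUBEXPONENTIAL BRANCH-AND-BOUND TREES FOR RANDOM EUCLIDEAN TRAVELING-SALESMAN PROBLEMS

Claude

*Autonomous unpublished manuscript*

*We study how many subproblems a branch-and-bound method must examine when it uses the 1-tree bound of Held and Karp. If every branching includes or excludes an edge, then $n$ uniform random points in a square are known to require $\exp\Omega(n/\log^6n)$ subproblems. We show that $O(n^{1/4})$ branchings of another kind, each on the length of the tour within a subsquare, reduce the number to $\exp O(n^{3/4}\log^{13}n)$ with probability tending to one. In any fixed dimension $d\ge2$ the number is at most $\exp(n^{1-1/(2d)+o(1)})$. The proof rests on a bound for the number of nearly optimum tours. For arbitrary integer weights, branching on linear forms gives a tree with $O(n^22^n)$ nodes, whereas edge branching can require $n^{\Omega(n)}$. Certain nonrandom points in the plane require $2^{\Omega(n)}$ nodes whatever linear forms are used.*

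HELD AND KARP [16] bounded the cost of an optimum tour by means of 1-trees, and used the bound to direct a search in which edges are successively included or excluded. The leading exact codes follow the same plan, with cutting planes added [1]. On random points in the plane, the running time of the best known of these codes appears to grow exponentially in $\sqrt n$ rather than in $n$ [17].

The theorems about such searches have been negative. Frieze and Pegden [13] proved that, on random Euclidean problems, every edge-branching tree that uses the Held-Karp bound has $\exp\Omega(n/\log^6n)$ leaves. Pegden and Sevekari [19] showed that comb inequalities of bounded size do not change this. In the worst case there are exponential lower bounds for cutting-plane proofs [6] and for branching on arbitrary linear forms [11]. We know of no earlier upper bound, for random Euclidean or for arbitrary weights, that improves on the $n^{O(n)}$ nodes of complete enumeration.

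We prove that a few branchings on linear forms make the tree subexponential for random Euclidean problems. We also determine the worst-case size for both kinds of branching, up to a constant in the exponent.

| | Edge branching | Branching on linear forms |
|---|---|---|
| Uniform points in a square | at least $\exp\Omega(n/\log^6n)$ [13] | at most $\exp O(n^{3/4}\log^{13}n)$ |
| Integer weights, worst case | $n^{\Theta(n)}$ | $2^{\Theta(n)}$ |

These results concern the size of search trees. Faster algorithms of other kinds are known for Euclidean weights [9], and have recently been announced for arbitrary weights [20]. Section 6 shows that they cannot in general be converted into subexponential search trees. For independent random asymmetric weights, where the relaxation has a vanishing relative gap, a search with polynomial expected time is known [8].

Our construction uses the dissection of Karp [18] and the boundary functional described by Yukich [21]. The idea of bounding a tree by counting nearly optimum solutions is taken from Dey, Dubey, and Molinaro [10]. The main work, done in section 2, is to obtain such a count for Euclidean tours.

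## 1. SEARCH TREES AND THE 1-TREE BOUND

Let the edges of the complete graph on $n$ cities have weights $c_{uv}$, and let $C^*$ be the cost of an optimum tour. For a set $S$ of cities, $E(S)$ is the set of edges with both ends in $S$. For a set $F$ of edges, $c(F)$ and $x(F)$ denote sums over $F$. Let $\Pi$ be the polytope

$$x\ge0,\qquad \sum_v x_{uv}=2\ \text{ for every }u,\qquad x(E(S))\le|S|-1\ \text{ for }0<|S|<n. \tag{1}$$

The last inequalities are the *subtour constraints*. The integer points of $\Pi$ are the tours.

A *search tree* is a binary tree in which each internal node carries an integer vector $a$ and an integer $k$. Its left child receives the constraint $ax\le k$, and its right child receives $ax\ge k+1$. This is an *edge branching* if the two constraints are $x_e\le0$ and $x_e\ge1$.

The *bound* of a node is the minimum of $cx$ over the points of $\Pi$ that satisfy the constraints $Ax\le b$ on its path from the root. It is $+\infty$ if there is no such point. The tree is *complete* if every leaf has bound at least $C^*$.

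By [16], $\Pi$ is the intersection of the convex hull of the 1-trees with the degree equations. By duality, the bound of a node is therefore

$$\sup_{\pi,\ \lambda\ge0}\Big[\min_{\text{1-trees }F}\ \sum_{uv\in F}\big(c_{uv}+\pi_u+\pi_v+(\lambda A)_{uv}\big)-2\sum_u\pi_u-\lambda b\Big].$$

Thus a branching on a linear form adds one multiplier, and the bound is still obtained from minimum 1-trees.

**THEOREM 1.** *Fix $d\ge2$. Let $n$ cities be drawn independently and uniformly from a $d$-dimensional cube, with Euclidean distances as weights. With probability tending to one, there is a complete search tree with*

$$\exp O\big(n^{1-1/(2d)}\log^{5d+3}n\big)$$

*nodes. All but at most $2n^{1/(2d)}$ of its branchings are edge branchings.*

The proof occupies sections 2 to 4. In those sections constants depend only on $d$, the letter $C$ denotes such a constant, and the number of cities is assumed large.

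## 2. THE NUMBER OF NEARLY OPTIMUM TOURS

In this section $m$ cities are drawn independently and uniformly from a cube $R$ whose volume lies between $m/2$ and $2m$. Let $L$ be the length of an optimum tour through them, and let $1/m\le\tau\le1/\log m$.

**THEOREM 2.** *For each $r>0$, with probability at least $1-Cm/r^2$, the number of tours of length at most $L+r$ is at most*

$$\exp\big(Cm\tau\log^{5d+3}m+2r/\tau\big).$$

We weight each tour $T$ by $e^{-c(T)/\tau}$ and show that two tours drawn with these weights have few different edges. A local disagreement requires a near tie, and moving one or two cities destroys the tie. Estimates for near ties play a similar part in [2] and [12]. We first dispose of long edges.

**LEMMA 1.** *There are constants $\gamma>0$ and $C_0$ with the following property. Put $\rho=C_0\log m$, and call an edge long if its length exceeds $\rho$. With probability $1-O(1/m)$, every tour $T$ has at most $3(c(T)-L)/\gamma$ long edges.*

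*Proof.* Choose an even integer $K\ge6$ such that, among any $K/2$ unit vectors, two are at distance at most 1. Call a point $z\in R$ *good* if

1. the unit ball about $z$ contains at least $K$ cities, and
2. $c_{av}+c_{vb}-c_{ab}\ge2\gamma$ for all distinct cities $a,v,b$ within distance $K+1$ of $z$.

Temporarily replace the cities by a Poisson process of the same intensity. Condition 1 has probability bounded away from zero, uniformly in $z$. The probability that condition 2 fails tends uniformly to zero with $\gamma$. We may therefore fix $\gamma\le1$ so that every $z$ is good with probability at least a positive constant. These events are independent for points more than $2K+2$ apart.

Place a corner of $R$ at the origin, and consider two integer points of $R$ at distance at least $\rho/2$. If $C_0$ is large enough, the middle third of the segment between them contains a good point except with probability $m^{-4}$. There are $O(m^2)$ such pairs, and the process has exactly $m$ points with probability $\Omega(m^{-1/2})$. Hence, for the original cities, all these middle thirds contain good points with probability $1-O(1/m)$.

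Suppose this happens, and let $T$ have a long edge $e$. There is a good point $z$ within distance $\sqrt d$ of the middle third of $e$. We show that $T$ can be shortened by $\gamma$ by replacing at most three edges.

If some city in the unit ball about $z$ has both its tour edges of length at most $K$, remove it and insert it in $e$. The removal saves at least $2\gamma$. The insertion costs $O(1/\rho)$, which is less than $\gamma$.

Otherwise each of $K$ cities in the ball has a tour edge longer than $K$. Orient $T$ so that at least half of these edges leave the ball. Two of them, $uu'$ and $vv'$, have unit directions at distance at most 1. Suppose $c_{uu'}\ge c_{vv'}$. Then $c_{uv}\le2$ and

$$c_{u'v'}\le2+(c_{uu'}-c_{vv'})+c_{vv'}.$$

Replacing $uu',vv'$ by $uv,u'v'$ gives a tour and saves at least $c_{vv'}-4\ge1$.

After at most $(c(T)-L)/\gamma$ such steps no long edge remains. Each step removes at most three edges, and the lemma follows.

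Two kinds of near tie will occur. They are measured by the functions

$$g_4(v;p_1,p_2,p_3,p_4)=\|v-p_1\|+\|v-p_2\|-\|v-p_3\|-\|v-p_4\|,$$

$$g_3(u,v;p_1,p_2)=\|u-v\|-\|u-p_1\|-\|v-p_2\|.$$

Collect the points before the semicolon in a vector $z$, and those after it in a vector $p$. Let $\Omega(p)$ be the set of $z$ for which $v\in R$ and every distance appearing in the function is at most $\rho$.

**LEMMA 2.** *For $j=3$ and $j=4$,*

$$\int\Big[\sup_{\kappa}\int_{\Omega(p)}e^{-|g_j(z;p)-\kappa|/\tau}\,dz\Big]dp\le Cm\tau\rho^{jd}\log^2m .$$

*Proof.* Fix $p$ and $\kappa$, and let $f$ be the integrand. Let $y_1,\dots,y_j$ be the difference vectors appearing in $g_j$, and put

$$\delta(z)=\min_i\|y_i\|,\qquad G(z)=\|\nabla_zg_j\|,\qquad s(z)=\delta(z)G(z)/100 .$$

We have $G\le4$, the Hessian of $g_j$ has norm at most $8/\delta$, and $\delta$ has Lipschitz constant at most $\sqrt2$. Let $B(z)$ be the ball of radius $s(z)$ about $z$. On this ball $\delta$ changes by at most $\delta(z)/10$, and the gradient changes by at most $G(z)/10$. This has two consequences.

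First, the derivative of $g_j$ in one fixed direction is at least $0.9\,G(z)$ throughout $B(z)$. Integrating along that direction shows that the mean of $f$ on $B(z)$ is at most $C\min\{1,\tau/(\delta G^2)\}$, with $\delta$ and $G$ evaluated at $z$.

Second, $s$ stays between $0.81s(z)$ and $1.21s(z)$ on $B(z)$. Hence a point $z'$ belongs to $B(z)$ whenever $\|z-z'\|\le s(z')/2$, and all these balls have comparable radii. Interchanging the order of integration gives

$$\int_{\Omega(p)}f\,dz\le C\int_{\Omega^+(p)}\min\Big\{1,\frac{\tau}{\delta G^2}\Big\}dz. \tag{2}$$

Here $\Omega^+(p)$ requires that $v$ lie within distance $\rho$ of $R$ and that all $\|y_i\|\le2\rho$. Where $s=0$ we give the integrand on the right the value 1. The right side does not depend on $\kappa$.

Integrate (2) over $p$, using $v,y_1,\dots,y_j$ as variables. The result is at most

$$Cm\rho^{jd}\ \mathbf E\min\{1,\tau/(\delta G^2)\},$$

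where the $y_i$ are independent and uniform in the ball of radius $2\rho$. Now $G$ depends only on the directions $\omega_i=y_i/\|y_i\|$, so it is independent of $\delta$. We claim that

$$\Pr(G\le\eta)\le C\eta^2\log(2+1/\eta)\qquad(\eta>0). \tag{3}$$

For $j=3$ the gradient is $(\omega_1-\omega_2,\,-\omega_1-\omega_3)$, and the probability is $O(\eta^{2(d-1)})$. For $j=4$ the gradient is $\omega_1+\omega_2-\omega_3-\omega_4$. The probability is then $O(\eta^{d-1})$, which suffices if $d\ge3$.

There remains the case $j=4$, $d=2$. The vectors $\omega_1+\omega_2$ and $\omega_3+\omega_4$ have lengths $2\cos\alpha$ and $2\cos\beta$, with $\alpha,\beta$ independent and uniform on $[0,\pi/2]$. Their directions are uniform and independent of each other and of the lengths. Since $|\cos\alpha-\cos\beta|\ge\alpha|\alpha-\beta|/C$, the lengths agree within $\eta$ with probability at most $C\eta/\alpha$, given $\alpha$. Given also the second vector, the first lies within $\eta$ of it with probability at most $C\eta/\cos\alpha$. Integrating

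$$\min\{1,C\eta/\alpha\}\,\min\{1,C\eta/\cos\alpha\}$$

over $\alpha$ proves (3).

Summing (3) over dyadic values of $\eta$ gives $\mathbf E\min\{1,t/G^2\}\le Ct\log^2(2+1/t)$. Take $t=\tau/\delta$, which is at least $1/(2\rho m)$. Since $d\ge2$, we have $\mathbf E(1/\delta)\le C$, and the lemma follows.

Given the cities, define a probability distribution on the tours by

$$\mu(T)=e^{-(c(T)-L)/\tau-Y},\qquad Y=\log\sum_Te^{-(c(T)-L)/\tau}\ge0 .$$

Let $T,T'$ be independent draws from $\mu$, and let $D$ be the mean of $|T\setminus T'|$ given the cities.

**LEMMA 3.** $\mathbf ED\le Cm\tau\log^{5d+2}m$.

*Proof.* Call a city *special* if it meets a long edge of $T\cup T'$, or if it meets no edge of $T\cap T'$. Consider an edge $uv\in T\setminus T'$. If an end is special, charge the edge to that end.

Otherwise the edges at $u$ and $v$ have the form

$$\{au,\ uv,\ vb\}\ \text{ in }T,\qquad \{au,\ up_1,\ vp_2,\ vb\}\ \text{ in }T', \tag{4}$$

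and none is long. If $p_1=p_2$, neither edge of $T'$ at that city belongs to $T$. The city is then special, and we charge $uv$ to it. If $p_1\ne p_2$, call $uv$ a *zigzag*. No city is charged more than three times, so it suffices to count special cities and zigzags.

*Long edges.* The entropy of $\mu$ equals $Y$ plus the mean of $(c(T)-L)/\tau$, and it is at most $\log m!$. The mean of $c(T)-L$ is therefore at most $m\tau\log m$. By Lemma 1, the expected number of long edges is $O(m\tau\log m)$.

*Other special cities.* Such a city $v$ has neighbors $p_1,p_2$ in $T$ and $p_3,p_4$ in $T'$. These are distinct and lie within distance $\rho$ of $v$. Fix the five labels, and let $\mu_1,\mu_2$ be the probabilities under $\mu$ of the two pairs of neighbors. Then

$$\mu_1/\mu_2=e^{-(g_4-\kappa)/\tau},$$

where $\kappa$ does not depend on the position of $v$. Consequently

$$\mu_1\mu_2\le\min\{\mu_1/\mu_2,\ \mu_2/\mu_1\}=e^{-|g_4-\kappa|/\tau}.$$

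There are at most $m^5$ choices of labels, and the five positions have density at most $(2/m)^5$. By Lemma 2, the expected number of these cities is $O(m\tau\rho^{4d}\log^2m)$.

*Zigzags.* Fix the labels in (4). The cities $u,v,p_1,p_2$ are distinct. We may assume that both patterns occur in tours, since otherwise they contribute nothing. As before, the product of their probabilities is at most $e^{-|g_3-\kappa|/\tau}$, where $\kappa$ does not depend on the positions of $u$ and $v$.

The cities $a$ and $b$ lie within distance $2\rho$ of $p_1$ and $p_2$, respectively. This condition does not involve $u$ or $v$. Given the positions of $p_1,p_2$, the expected number of pairs $a,b$ satisfying it is $O(\rho^{2d})$. Lemma 2 now bounds the expected number of zigzags by $O(m\tau\rho^{5d}\log^2m)$. This completes the proof.

*Proof of Theorem 2.* By averaging and Markov's inequality, there is a tour $T'$ such that the tours $T$ with $|T\setminus T'|\le2D$ have total probability at least $1/2$. There are at most $m^{6D}$ of them, and each has probability at most $e^{-Y}$. Thus $Y\le6D\log m+1$, and

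$$\mathbf EY\le Cm\tau\log^{5d+3}m .$$

Write $\tau Y=L-\Phi$, where $\Phi=-\tau\log\sum_Te^{-c(T)/\tau}$. Let $L_i,\Phi_i$ be the same quantities with city $i$ deleted, and let $\delta_i$ be the distance from $i$ to its nearest neighbor.

Every tour arises in exactly one way by inserting $i$ in an edge of a tour of the other cities. Every insertion has nonnegative cost, and insertion next to the nearest neighbor costs at most $2\delta_i$. Hence

$$0\le L-L_i\le2\delta_i,\qquad -\tau\log m\le\Phi-\Phi_i\le2\delta_i .$$

The Efron-Stein inequality [5] states that a function $W$ of independent variables satisfies $\operatorname{Var}W\le\sum_i\mathbf E(W-W_i)^2$ whenever $W_i$ does not depend on the $i$th variable. Since $\mathbf E\delta_i^2\le C$, it gives $\operatorname{Var}(\tau Y)\le Cm$.

By Chebyshev's inequality, $Y\le\mathbf EY+r/\tau$ except with probability $Cm/r^2$. The number of tours of length at most $L+r$ is at most $e^{Y+r/\tau}$, and the theorem follows.

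## 3. THE LENGTH OF A TOUR WITHIN A CUBE

We return to the $n$ cities of Theorem 1, and scale their cube $Q$ to have volume $n$. Put $N=n^{1-1/(2d)}$. Starting from $Q$, divide every cube of volume at least $2^dN$ into $2^d$ equal *children*. This dissection has at most $2n/N$ cubes and $O(\log n)$ levels. Its terminal cubes have volume between $N$ and $2^dN$.

For a cube $R$ of the dissection, let $\ell_R$ be its side and $L(R)$ the length of an optimum tour of its cities. Let $h_R(u)$ be the distance from $u$ to the boundary of $R$.

By Chernoff's inequality, the following holds with probability tending to one. Every cube $R$ of the dissection contains between $\ell_R^d/2$ and $2\ell_R^d$ cities, and at most $C\ell_R^{d-1}$ of them have $h_R\le32\sqrt d$. We assume this from now on.

For a vector $x$ defined on $E(R)$, put

$$w_R(x)=\sum_{e\in E(R)}c_ex_e+\sum_{u\in R}h_R(u)\Big(2-\sum_{v\in R}x_{uv}\Big).$$

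For $x\in\Pi$, an edge leaving $R$ is thus charged the distance from its inner end to the boundary. In particular, $w_Q(x)=cx$. If $R$ has children $R_i$, then

$$\sum_iw_{R_i}(x)\le w_R(x)\quad(x\in\Pi),\qquad L(R)\le\sum_iL(R_i)+C\ell_R . \tag{5}$$

The first inequality holds because $h_{R_i}\le h_R$ on $R_i$, and an edge $uv$ between $R_i$ and $R_j$ has length at least $h_{R_i}(u)+h_{R_j}(v)$. The second follows by joining the tours of the children with doubled edges and taking shortcuts.

A *path system* in $R$ is an acyclic graph $P$ on the cities of $R$ with degrees at most 2. We identify it with its incidence vector. Let $U(P)$ be its set of cities of degree less than 2, and write $w_R(P)=c(P)+H(P)$. Then $H(P)\ge\sum_{u\in U(P)}h_R(u)$.

**LEMMA 4.** *Put $e_R=C_1\ell_R^{d-1}\log n$, with $C_1$ a sufficiently large constant. For every path system $P$ in $R$ there is a tour $T$ of the cities of $R$ that differs from $P$ in at most $3|U(P)|$ edges and satisfies*

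$$c(T)\le w_R(P)-H(P)/2+e_R . \tag{6}$$

*Proof.* Let $\ell_j=2^{-j}\ell_R$, and let $J$ be the largest $j$ with $\ell_j\ge1$. For $0\le j\le J$, let $\Gamma_j$ consist of the points of the grid of mesh $\ell_j$ in $R$ that lie within $17\sqrt d\,\ell_j$ of the boundary. Then $|\Gamma_j|\le C2^{j(d-1)}$.

Connect the corners of $R$. Join each point of $\Gamma_{j+1}$ to a nearest point of the grid of mesh $\ell_j$; that point belongs to $\Gamma_j$. The result is a connected network of length $O(\ell_R^{d-1}\log n)$.

Write $U=U(P)$. For $u\in U$, take the largest $j\le J$ with $h_R(u)\le16\sqrt d\,\ell_j$, and join $u$ to a point of $\Gamma_j$ within distance $\sqrt d\,\ell_j$. If $j<J$, this costs at most $h_R(u)/8$. If $j=J$, it costs at most $2\sqrt d$, and there are $O(\ell_R^{d-1})$ such cities. Doubling the network and taking shortcuts gives a spanning tree on $U$ of length at most $H(P)/4+e_R/2$.

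Add this tree to $P$. The resulting multigraph is connected, and its cities of odd degree lie in $U$. Duplicating suitable edges of the tree makes all degrees even. Take an Euler circuit and skip repeated visits to obtain $T$. Then $c(T)\le c(P)+H(P)/2+e_R$, which is (6).

Only cities of $U$ are visited repeatedly, so $T$ retains every edge of $P$ that has no end in $U$. Hence $|P\setminus T|\le|U|$. Since $T$ has at most $|U|$ more edges than $P$, also $|T\setminus P|\le2|U|$.

In particular, every path system satisfies

$$w_R(P)\ge L(R)-e_R . \tag{7}$$

**LEMMA 5.** *Let $\Delta=C_2e_Q$, where $C_2\ge1$ is any constant. With probability tending to one, every cube $R$ of the dissection has the following property. If $R$ has $m$ cities, the number of path systems with $w_R(P)\le L(R)+\Delta$ is at most*

$$\exp O\big((m/n)N\log^{5d+3}n+N\log n\big),$$

*and each of them has $|U(P)|=O(\Delta)$.*

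*Proof.* For such a system, (6) gives $H(P)\le4\Delta$ and $c(T)\le L(R)+2\Delta$. At most $H(P)$ cities of $U(P)$ have $h_R\ge1$, so $|U(P)|=O(\Delta)$. Each tour $T$ therefore arises from at most $n^{O(\Delta)}$ of these systems.

Given their number, the cities of $R$ are independent and uniform. Apply Theorem 2 with $\tau=n^{-1/(2d)}$ and $r=2\Delta$. We have $m\tau=(m/n)N$ and $r/\tau=O(N\log n)$, which gives the stated count. The failure probabilities of the cubes on one level sum to $O(n/\Delta^2)=O(1/\log^2n)$, and there are $O(\log n)$ levels.

## 4. A BRANCH-AND-BOUND METHOD FOR RANDOM CITIES

We now construct the tree of Theorem 1. Call a node *live* if its bound is at most $C^*$.

*Branching on a cube.* For $R\ne Q$, put $\beta_R=L(R)-e_R$ and

$$a_R(x)=\sum_{uv\in E(R)}\big\lfloor n\big(c_{uv}-h_R(u)-h_R(v)\big)\big\rfloor x_{uv},\qquad k_R=\Big\lfloor n\Big(\beta_R-2-2\sum_{u\in R}h_R(u)\Big)\Big\rfloor .$$

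The coordinates of a point of $\Pi$ sum to $n$. Hence $w_R(x)$ exceeds $a_R(x)/n+2\sum_uh_R(u)$ by an amount between 0 and 1, and

$$a_R(x)\le k_R\ \Rightarrow\ w_R(x)\le\beta_R-1,\qquad a_R(x)\ge k_R+1\ \Rightarrow\ w_R(x)\ge\beta_R-2 . \tag{8}$$

List the cubes other than $Q$ in order of increasing size. Starting at the root, make these branchings in turn, always continuing from the right child. This produces one left child for each cube $R_0\ne Q$. It also produces a final right child, which we associate with $R_0=Q$.

*Branching on edges.* Below the node associated with $R_0$, branch at every live node on the next edge of $E(R_0)$ in a fixed order. The order is defined recursively. For a terminal cube it is arbitrary. For any other cube, take first the edges within the first child, then those within the second, and so on, and finally the edges between different children.

*Proof of Theorem 1.* Suppose that a live node has fixed all of $E(R_0)$. If $R_0\ne Q$, the edges fixed at 1 form a path system, by (1). But then (7) contradicts the first implication in (8). If $R_0=Q$, the node is a tour, and its bound is at least $C^*$. Hence the tree is complete.

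To count the nodes, take a live node in the subtree of $R_0$, and a point $x$ attaining its bound. Put $\xi_R=w_R(x)-L(R)$. Then $\xi_{R_0}\le0$. For $R_0\ne Q$ this follows from (8), and for $R_0=Q$ it holds because the node is live.

Every proper descendant $R$ of $R_0$ precedes $R_0$ in the list, so $\xi_R\ge-e_R-2$. If $R$ is $R_0$ or one of its descendants, and $R_i$ is a child of $R$, then (5) gives

$$\xi_{R_i}\le\xi_R+C\ell_R+\sum_{j\ne i}(e_{R_j}+2)\le\xi_R+Ce_R .$$

The numbers $e_R$ decrease geometrically with the level. For a suitable constant $C_2$ in Lemma 5, it follows that

$$w_R(x)\le L(R)+\Delta\quad\text{for every descendant }R\text{ of }R_0. \tag{9}$$

All nodes at a given depth of this subtree have fixed the same set of edges, so each is determined by the edges it has fixed at 1. Let $R$ be the smallest cube containing the edge last branched on. The fixed edges are of two kinds.

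1. There are all the edges within certain disjoint *finished* cubes. These are the children of $R$, if any, and the earlier siblings of $R$ and of its ancestors within $R_0$. There are $O(\log n)$ finished cubes.
2. There are some edges between children of $R$ or, if $R$ is terminal, some edges within $R$.

In each finished cube the edges fixed at 1 form a path system satisfying (9). The finished cubes contain at most $n$ cities in all. By Lemma 5, their path systems can be chosen jointly in $\exp O(N\log^{5d+3}n)$ ways.

Of the edges of the second kind, only $O(N)$ are fixed at 1. If $R$ is terminal, this is because $R$ has $O(N)$ cities. Otherwise each such edge has both ends in the sets $U(P)$ of the children, which have total size $O(\Delta)$. These edges contribute a factor $n^{O(N)}$.

There are at most $2n/N$ subtrees, each of depth less than $n^2$, and every node other than the root has a live parent. This completes the proof.

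The right-hand inequalities in (8) may be regarded as cutting planes, and the left subtrees as proofs of their validity. To write them down one needs $L(R)$ for the proper subcubes. These lengths can be found with $2^{O(n^{1-1/d})}$ operations [9], fewer than our bound on the number of nodes. The value $C^*$ need not be known: a search that always expands a node of least bound expands only live nodes, and ends at an optimum tour.

## 5. ARBITRARY WEIGHTS

The same device allows a search tree to carry out the dynamic program of Bellman [3] and of Held and Karp [15], without additional variables.

**THEOREM 3.** *For all integer weights there is a complete search tree with $O(n^22^n)$ nodes.*

*Proof.* Adding a constant to all weights, we may assume $c\ge0$. Let $M=1+n\max_ec_e$. Consider pairs $(S,v)$ with $v\in S\subseteq\{2,\dots,n\}$ and $|S|\le n-2$. Let $g(S,v)$ be the least weight of a path from 1 to $v$ whose set of cities is $S+1$. Put $\sigma(A)=|A|-1-x(E(A))$, and

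$$D_{S,v}=\sigma(S+1)+\sigma(S)+\sigma(S+1-v).$$

Each of the three terms is nonnegative on $\Pi$. Take the pairs in order of increasing $|S|$. For each pair make a branching whose right side is

$$\sum_{e\in E(S+1)}c_ex_e+MD_{S,v}\ge g(S,v), \tag{10}$$

and continue from the right child. We close each left child with $O(n)$ nodes.

First branch between $D_{S,v}\ge1$ and $D_{S,v}\le0$. The first alternative is infeasible, since $M>g(S,v)$. In the second, all three terms vanish, so the edges from $v$ to $S+1-v$ have total value 1. Branch on these edges in turn, stopping when one of them, $uv$, is fixed at 1. The node at which all are 0 is infeasible.

Suppose $u=1$. If $S=\{v\}$, then (10) holds, contrary to the left branch. Otherwise $x(E(S-v))=|S|-1$, which violates (1).

Suppose $u\in S$, and put $S'=S-v$. Then $\sigma(S'+1)=\sigma(S')=0$. The edges at $u$ other than $uv$ have total value 1, so $\sigma(S'+1-u)\le0$. Hence $D_{S',u}=0$. By the earlier inequality for $(S',u)$, the left side of (10) is at least $g(S',u)+c_{uv}\ge g(S,v)$. Again the node is infeasible.

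At the final right child, branch on the edges at city 1 until some $x_{1u}=1$. Then branch on the other edges at $u$ until some $x_{uv}=1$. This takes $O(n^2)$ nodes. Let $S$ consist of all cities except 1 and $u$. The degree equations give $D_{S,v}=0$, so

$$cx\ge g(S,v)+c_{vu}+c_{u1}\ge C^*.$$

## 6. TWO LOWER BOUNDS

Our first example shows that randomness cannot be dropped from Theorem 1. The method of counting indispensable constraints is that of [6], [7], and [11].

**THEOREM 4.** *For every $k\ge1$ there are $n=13k+8$ points in the plane for which every complete search tree has at least $2^k/n^2$ leaves.*

*Proof.* Place cities at unit spacing, starting from a corner, around the rectangle

$$[\tfrac32,\ 3k+\tfrac32]\times[\tfrac{\sqrt3}2,\ \tfrac{\sqrt3}2+2].$$

Add their reflections in the horizontal axis, and the cities $z_i=(3i,0)$ for $1\le i\le k$. All distances are at least 1. The edges of length 1 join consecutive cities of a rectangle, or join $z_i$ to one of the four cities $(3i\pm\frac12,\pm\frac{\sqrt3}2)$.

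Consider a 2-factor (a spanning graph with all degrees 2) made of unit edges. The two upper neighbors of $z_i$ each have one forced edge. They are therefore joined either to each other or both to $z_i$. The same is true of the lower neighbors. Thus each $z_i$ is inserted in exactly one rectangle.

There are consequently $2^k$ such 2-factors, each consisting of two cycles, and $C^*>n$. No subtour constraint is violated by more than one of them.

At a leaf of a complete tree, the constraints (1), the branching constraints, and $cx\le n$ are inconsistent. By Helly's theorem, they remain inconsistent when all but at most $n^2$ suitably chosen subtour constraints are deleted. Each of our 2-factors is an integer point, so it satisfies the branching constraints of some leaf. It must violate one of the subtour constraints retained there. Hence there are at least $2^k/n^2$ leaves.

The second example shows that Theorem 3 fails for edge branching. The biased walk in its proof adapts an argument for the pigeonhole principle [4]. We use the theorem of Ghouila-Houri [14] that a digraph on $q\ge2$ vertices has a Hamiltonian cycle if all its indegrees and outdegrees are at least $q/2$.

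**THEOREM 5.** *For infinitely many $n$ there are weights in $\{1,2\}$ for which every complete search tree using only edge branchings has $n^{\Omega(n)}$ nodes.*

*Proof.* Let $k$ be large and odd. Take $n=3k$ cities $a_i,z_i,b_i$. Give weight 1 to the edges $a_iz_i$, $z_ib_i$, $a_ia_j$, and $b_ib_j$, and weight 2 to all others. A tour of weight $n$ would contain a perfect matching of the $a_i$. Hence $C^*>n$.

Walk down the tree at random, maintaining a collection $P$ of disjoint paths. Initially $P$ consists of the *short* paths $a_iz_ib_i$. At a branching on an edge $e$, proceed as follows.

- If $e\in P$, choose 1.
- If $e$ has already been fixed at 0, has weight 2, or would create a cycle or a city of degree 3 in $P$, choose 0.
- Otherwise toss a coin. With probability $k^{-1/2}$ choose 1 and add $e$ to $P$; else choose 0.

Stop at a leaf, or when $t=\lfloor k/100\rfloor$ coins have given 1. With probability at least $1-2k(1-k^{-1/2})^t\ge1/2$, no city meets more than $t$ edges whose coins gave 0. We show that the last node then has bound $n$.

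Call an edge *available* if it has weight 1, joins ends of different paths, and is not fixed at 0. Each end has an available edge to all but at most $t$ of the ends of the same letter on other paths. Choose short paths $Z_1,\dots,Z_5$ greedily so that

- the $a$-ends of $Z_1,Z_2,Z_3$ form a triangle of available edges,
- the $b$-ends of $Z_1,Z_2,Z_4$ form such a triangle, and
- the edge between the $a$-ends of $Z_4$ and $Z_5$ is available.

Add this last edge, and set the five paths aside.

To each remaining path with two $a$-ends, attach a short path at one end by an available edge. The remaining $a$-ends now lie on different paths. They are even in number, and there are more than $k/2$ of them. Their available edges contain a Hamiltonian cycle, and hence a perfect matching. Add this matching. There result at least $k/3$ paths, each with two $b$-ends.

Orient these paths, and regard the $b$-ends of $Z_3$ and $Z_5$ as the ends of one further oriented path. Draw an arc from one path to another when the edge from the head of the first to the tail of the second is available. This digraph has a Hamiltonian cycle. The cycle yields a path from the $a$-end of $Z_3$ to the $b$-end of $Z_4$ through all cities outside $Z_1$ and $Z_2$.

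Put $x=1$ on this path and on $Z_1,Z_2$, and $x=\frac12$ on the two triangles. All degrees are 2. A cut that crosses no path edge splits both triangles, and a cut that crosses exactly one splits at least one triangle. Every cut therefore has value at least 2, so $x\in\Pi$. This point has weight $n$ and satisfies the constraints of the node.

Thus, with probability at least $1/2$, the walk does not end at a leaf, and so stops after $t$ coins have given 1. It reaches any particular such node with probability at most $k^{-t/2}$. The tree therefore has at least $k^{t/2}/2$ nodes. This completes the proof.

For random points in the plane we have not reached the exponent $1/2$ suggested by experiment. Our exponent $3/4$ arises because the tree lists all path systems within roughly $\sqrt n$ of the optimum, including those that differ only in ways irrelevant to connectivity. We do not know whether this can be avoided.
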